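# THE CRITICAL WIDTH FOR LARGE LEARNING RATES IN DEEP RELU NETWORKS: UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent with any constant learning rate $\eta$ trains a sufficiently wide deep ReLU network on data with neural tangent kernel margin $\gamma$. The best available width condition is $m\gtrsim L^{13}\Lambda^8/\gamma^8$ up to logarithmic factors, where $L$ is the depth, $T$ is the training budget and $\Lambda=\eta+\log(1+2\eta T)$. We show that, at every fixed depth and for small margins, the sharp condition is $m\gtrsim\Lambda^2/\gamma^8$. First, we recover all the optimization guarantees of the earlier theorem at a width quadratic in $\Lambda$. In the leading term, the depth factor falls to $L^2$ for the average loss and transition time, and to $L^4$ for the last iterate. Second, we prove a lower bound with the same dependence on learning rate, budget and margin. On a sample of three points, a large learning rate fits the labels in $\mathcal O(\gamma^{-2})$ steps above the critical width. When the width is reduced by a factor depending only on $L$, the network oscillates with loss $\Omega(\eta)$ for $\Omega_L(\gamma^{-12/5})$ steps. All hidden layers are trained in both results.

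## 1 INTRODUCTION

Neural networks are often trained with learning rates at which the loss oscillates (Cohen et al., 2021). For logistic loss, Wu et al. (2024) proved that this regime can accelerate gradient descent (GD), both for linear models and for two-layer ReLU networks under neural tangent kernel (NTK) separability. Anonymous (2026) extended the analysis to deep ReLU networks. Theorem 1 of that paper bounds the trajectory, the average loss, the time to reach a stable phase and the loss within that phase, for every constant learning rate.

That theorem needs a width proportional to $L^{13}\eta^8$. Its accelerated choice $\eta\asymp\gamma^2T$ therefore requires a width growing as $T^8$, and its authors raise the possibility of weakening the dependence on $\eta$. The two-layer condition of Wu et al. (2024) grows as $\eta^2$. We know of no matching lower bound at any depth. We therefore ask:

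> *How fast must the width of a deep ReLU network grow with the learning rate for the margin-based guarantees of GD to remain valid?*

We answer this question in the model of Anonymous (2026), under the same assumptions.

1. **A quadratic sufficient width.** All four conclusions of the earlier theorem hold once $m=\widetilde\Omega\big(\Lambda^2(L^4\gamma^{-8}+L^6\gamma^{-4})\big)$. For the average loss and transition time, $L^4$ can be replaced by $L^2$ (Theorem 1). The accelerated rate then needs width of order $T^2$ instead of $T^8$ (Corollary 1).
2. **Prolonged oscillation at smaller widths.** For every depth, we give a separable sample on which GD stays near a cycle of period three for polynomially longer than the NTK bound permits (Theorem 2).
3. **The critical width.** The threshold beyond which the cumulative guarantee always holds lies between $c\Lambda^2/\gamma^8$ and $CL^2\Lambda^2/\gamma^8$, with absolute constants $c,C$ (Corollary 2).

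Table 1 compares these conditions with earlier ones.

## 2 Related Work

Table 1: Sufficient widths for ReLU networks with logistic loss, omitting logarithmic factors.

| Work | Network | Learning rate | Width |
|---|---|---|---|
| Wu et al. (2024) | Two-layer | Any | $(1+\eta)^2\gamma^{-8}$ |
| Chen et al. (2021) | Deep | Small | $L^{22}\gamma^{-8}$ |
| Li et al. (2026) | Deep | $\eta\le4/(5L)$ | $L^{16}\gamma^{-8}$ |
| Anonymous (2026) | Deep | Any | $L^{13}(1+\eta)^8\gamma^{-8}$ |
| Theorem 1, items 1–3 | Deep | Any | $(1+\eta)^2(L^2\gamma^{-8}+L^6\gamma^{-4})$ |
| Theorem 1, item 4 | Deep | Any | $(1+\eta)^2(L^4\gamma^{-8}+L^6\gamma^{-4})$ |

Wu et al. define the margin at infinite width through a pointwise bounded separator. Our upper and lower bounds use the finite-width margin of Assumption 3.

**Large learning rates.** Cai et al. (2024) prove acceleration for smooth two-layer networks on linearly separable data. For linear predictors, Crawshaw & Liu (2026), Gong & Li (2026) and Wen et al. (2026) obtain transition times at most polylogarithmic in $\eta$ when the sample size and margin are fixed. Also for linear predictors, Tyurin (2025) relates large steps to the batch perceptron, and Meng et al. (2024) exhibit cycles on nonseparable data. Our lower bound shows that a finite network can follow a perceptron cycle on data that its tangent features do separate.

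**Width requirements.** Ji & Telgarsky (2020) and Munteanu et al. (2022) give widths below which the initial tangent features fail to separate the data. Our obstruction is dynamical, since separation holds at initialization. Haas et al. (2025) study large learning rates under cross-entropy loss through width scaling limits. Our perturbation estimates build on the sparse-vector method of Allen-Zhu et al. (2019), as refined by Li et al. (2026), and on a sign symmetry argument of Hanin & Nica (2020).

## 3 Preliminaries and Problem Setting

**Notation.** We write $[q]=\{1,\dots,q\}$. The norm $\|\cdot\|_2$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm, taken over all layers when applied to a collection of matrices. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute positive constants. A subscript $L$ allows dependence on the depth.

**Setup.** Let $L\ge2$, $\alpha=\sqrt{2/m}$ and $\sigma(z)=\max\{z,0\}$. For $W^1\in\mathbb R^{m\times d}$ and $W^2,\dots,W^L\in\mathbb R^{m\times m}$, put

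$$h^0(\mathbf x)=\mathbf x,\qquad h^l(\mathbf x)=\alpha\,\sigma(W^lh^{l-1}(\mathbf x)),\qquad f_W(\mathbf x)=\mathbf a^\top h^L(\mathbf x).$$

Fix a sample $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $n\ge2$ and $y_i\in\{\pm1\}$. With $\ell(z)=\log(1+e^{-z})$, the training loss and the gradient potential are

$$\mathcal L_S(W)=\frac1n\sum_i\ell(y_if_W(\mathbf x_i)),\qquad \mathcal P_S(W)=\frac1n\sum_i|\ell'(y_if_W(\mathbf x_i))|.$$

Note that $\mathcal P_S\le\min\{1,\mathcal L_S\}$, and that $2\mathcal P_S$ bounds the training error.

**Algorithm.** The vector $\mathbf a$ is fixed, and all hidden layers follow

$$W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t)).\tag{1}$$

Gradients are computed by backpropagation with $\sigma'(0)=1$, and $\nabla_l$ denotes the block for layer $l$. Throughout,

$$P_t:=\mathcal P_S(W(t)),\qquad \kappa_t:=\eta\sum_{k<t}P_k,\qquad \Lambda:=\eta+\log(1+2\eta T).$$

## 4 Main Theoretical Results

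Proofs of the results in this section are in Appendix C.

### 4.1 Assumptions

The assumptions are those of Anonymous (2026). The first two are in force throughout.

**Assumption 1** (Symmetric initialization). The width is even, and $a_r=1$, $a_{r+m/2}=-1$ for $r\in[m/2]$. The matrix $W^L(0)$ consists of two stacked copies of $U\in\mathbb R^{(m/2)\times m}$. The entries of $W^1(0),\dots,W^{L-1}(0),U$ are independent standard Gaussians.

Any other choice of opposite signs within the pairs reduces to this one by relabeling neurons.

**Assumption 2** (Input normalization). Every input has unit norm.

**Assumption 3** (NTK separability). For a given $\gamma\in(0,1]$, some $W_*$ with $\|W_*\|_F=1$ satisfies $y_i\langle W_*,\nabla f_{W(0)}(\mathbf x_i)\rangle\ge\gamma$ for all $i\in[n]$.

### 4.2 Optimization and Acceleration

Let $D_1=\gamma^{-2}+L^2\log L$ and $D_2=L\gamma^{-2}+L^2\log L$. For a sufficiently large absolute constant $C$, consider the condition

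$$m\ge C\left(\frac{L^2D^2\Lambda^2}{\gamma^4}+D\log\frac{nL}{\delta}\right).\tag{2}$$

**Theorem 1** (Optimization at quadratic width). *Fix $S$, $\gamma$, $\eta>0$, $\delta\in(0,1)$ and an integer $T\ge1/\eta$. Suppose (2) holds with $D=D_1$. With probability at least $1-\delta$ over the initialization, Assumption 3 implies the following.*

1. ***Trajectory control.*** *For $t\le T$ and $l\in[L]$, we have $\|W^l(t)-W^l(0)\|_F\le4\Lambda/\gamma$. Moreover,*
$$\kappa_T\le4\Lambda/\gamma^2.\tag{3}$$
2. ***Average training loss.*** *For $t\in[T]$,*
$$\frac1t\sum_{k<t}\mathcal L_S(W(k))\le\frac{2\Lambda^2}{\gamma^2\eta t}.\tag{4}$$
3. ***Transition time.*** *If $0<\lambda\le(\log2)/n$ and $\tau:=\lceil8\Lambda/(\gamma^2\eta\lambda)\rceil\le T$, then $\mathcal L_S(W(s))\le\lambda$ for some $s<\tau$.*

*If (2) holds with $D=D_2$, the conclusions also include $\|W(t)-W(0)\|_F\le4\Lambda/\gamma$ for $t\le T$, and:*

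4. ***Stable phase.*** *If $\mathcal L_S(W(s))\le1/(8\eta)$, the loss is nonincreasing from $s$ to $T$. If also $\mathcal L_S(W(s))\le(\log2)/n$, then*
$$\mathcal L_S(W(t))\le\frac{11}{\gamma^2\eta(t-s)},\qquad s<t\le T.$$

*Remark 1* (Comparison). In the notation of Anonymous (2026), $\theta_T+\rho\ge2\Lambda/\gamma$ and $R\ge R_0\ge4\Lambda/\gamma$. Their width condition therefore implies (2) with $D=D_2$, up to an absolute constant, and our conclusions imply the four conclusions of their Theorem 1, including the constants. A budget below $1/\eta$ can be handled by increasing it to $\lceil1/\eta\rceil$.

**Corollary 1** (Acceleration). *Let $T\ge C\gamma^{-2}(n+\log(1/\gamma))$ and $\eta=\gamma^2T/256$. If*

$$m\ge C\big((L^4\gamma^{-4}+L^6\log^2L)\,T^2+D_2\log(nL/\delta)\big),$$

*then, with probability at least $1-\delta$, Assumption 3 implies $\mathcal L_S(W(T))\le5632/(\gamma^4T^2)$.*

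### 4.3 Necessary Width

For $d\ge2$ and small $\gamma$, let $\mathbf x_+,\mathbf x_-$ be unit vectors at angle $\theta=9\gamma^2$. Consider the sample

$$S_\gamma=\big((\mathbf x_+,1),(\mathbf x_+,1),(\mathbf x_-,-1)\big).$$

In the next theorem, the parameter $H$ sets the scale of the network outputs.

**Theorem 2** (Slow training below the critical width). *There is an absolute $c_*>0$, and for each $L\ge2$ there are $c_L,C_L>0$, such that the following holds. Let $\delta\in(0,1)$ and $H\ge\eta$, and suppose*

$$C_L\big(H^2+\gamma^{-8}\log(2/\delta)\big)\le m\le c_*H^2\gamma^{-8}.\tag{5}$$

*Set $N=c_L(m/H^2)^{3/10}$. With probability at least $1-\delta$, the sample $S_\gamma$ satisfies Assumption 3 with margin $\gamma$, and GD on $S_\gamma$ has these properties.*

1. ***Prolonged oscillation.*** *If $H=\eta\ge21\log(1/\gamma)$, then for every $1\le t\le N$, the iterate $W(t)$ misclassifies a training point and $\mathcal L_S(W(t))\ge\eta/21$.*
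2. ***Arbitrary learning rates.*** *If $H\ge2\eta$, then $\kappa_T\ge\min\{NH,\ \eta Te^{-H/400}/6\}$ for every $T$.*

To compare the two theorems, fix $K\ge4$. Define the *critical width* $m_*$ as the least integer with the following property: for every even $m\ge m_*$ and every sample of at most $e^{1/\gamma}$ points, the event

$$\{\text{Assumption 3 holds and }\kappa_T>K\Lambda/\gamma^2\}$$

has probability at most $1/4$. Thus $m_*$ is the best possible width threshold for (3), even when its constant is relaxed to $K$. The bound (3) corresponds to Lemma 12 of Anonymous (2026), from which their transition time is derived.

**Corollary 2** (Critical width). *For $L,d\ge2$ and $K\ge4$ there is $\gamma_0(L,K)>0$ such that, for all $\gamma\le\gamma_0$, all $\eta>0$ and all $T$ with $\min\{1,\eta\}T\ge\gamma^{-3}$,*

$$c\,\frac{\Lambda^2}{\gamma^8}\le m_*\le CL^2\,\frac{\Lambda^2}{\gamma^8}.$$

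*If $\eta\ge7\log(1+2\eta T)$, the same bounds hold when $m_*$ is instead defined by failure of (4) with its constant $2$ replaced by $K$.*

*Remark 2* (Effect of crossing the threshold). Suppose $\Lambda\le2\eta$. An iterate that misclassifies a point of $S_\gamma$ has $P_t\ge1/6$, so (3) allows at most $48/\gamma^2$ such iterates. At width $c_*\eta^2/\gamma^8$, item 1 of Theorem 2 produces $\Omega_L(\gamma^{-12/5})$ of them. It contradicts (3) throughout the part of (5) where $m\gtrsim_L\eta^2\gamma^{-20/3}$, provided the budget is at least $N$. We do not claim failure at every smaller width, or that GD never fits the sample.

### 4.4 Proof Technique

**Upper bound.** The network is $1$-homogeneous in $W^L$, and pairing makes all other gradients vanish at initialization. We therefore apply the comparator argument of Wu et al. (2024) to the last hidden layer alone, and treat the lower layers as slowly moving features. Appendix D of Anonymous (2026) lets the comparator absorb a nonlinear error of constant size. Here it absorbs an error of order $\Lambda$, so it is enough that the fraction $p$ of changed gates be $\mathcal O(\gamma^2)$.

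The depth dependence comes from sparsity. Under pairing, the initial last-layer weights pass a backward signal only through pairs whose two gates disagree. On such sparse signals, the layer Jacobians are bounded independently of depth. Consequently, $p$ stays small as long as $L\kappa_t/\sqrt m$ is small.

**Lower bound.** If $\mathbf x_+$ and $\mathbf x_-$ coincided, the output of the linearized model would cycle through approximately $\eta/6,-\eta/6,\eta/2$. Leaving this cycle requires an output difference or a drift of order $\eta$. About $\theta m$ neurons distinguish the two inputs, and in the linearized model their contribution grows without bound. In the network, such a pair stops making progress after its members move a distance of order $\theta$ apart. Their total contribution is thus of order $\sqrt m\,\theta^2\asymp\sqrt m\,\gamma^4$, which is too small when $m\ll\eta^2/\gamma^8$.

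The lower layers cannot be neglected here, because they move a disagreeing pair $L-1$ times as fast as its own weights do. We show that they shift both members of each pair equally and couple different pairs only weakly. This reduces training to planar recursions, for which saturation can be proved directly.

## 5 Conclusion and Future Directions

At fixed depth and small margin, the width threshold for the large learning rate guarantees is of order $(\eta+\log(1+2\eta T))^2/\gamma^8$. The exact dependence on depth remains open: the bounds in Corollary 2 differ by $L^2$, and our proof of monotone descent costs another $L^2$. It would also be useful to determine the true duration of the oscillation, since we do not claim that the exponent $12/5$ is optimal.

## A AUXILIARY RESULTS

We use standard Bernstein, Chernoff, Gaussian matrix and covering bounds (Vershynin, 2018). The input is suppressed when it is fixed, and a subscript $0$ denotes a value at initialization.

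### A.1 Matrix Notation

Fix $p\in(0,1)$, put $\varrho=\sqrt{p\log(e/p)}\ge p$, and assume

$$L\varrho\le c_0,\qquad pm\ge C_0\log(nL/\delta),\tag{6}$$

where $c_0$ is sufficiently small and $C_0$ sufficiently large. A vector is *sparse* if it has at most $pm$ nonzero entries. Let $\|v\|_{(p)}$ be the Euclidean norm of the $\lfloor pm\rfloor$ entries of $v$ largest in absolute value. Equivalently, it is the maximum of $\langle u,v\rangle$ over sparse unit vectors $u$.

Set $M^l=W^l$ for $l<L$, $M^L=U$, and $z^l=M^lh^{l-1}$. Thus $z^L$ is the last-layer preactivation with that layer frozen at initialization. A *gate* is a diagonal matrix with entries in $[0,1]$. Given gates $\Gamma^l$, define for $1\le a<b\le L$

$$Q^{b,a}=(\alpha M^b)\Gamma^{b-1}(\alpha M^{b-1})\cdots\Gamma^{a+1}(\alpha M^{a+1}),\qquad J^{b,a}=Q^{b,a}\Gamma^a,\qquad J^{b,b}=I.$$

The matrices $Q_0,J_0$ use the initial weights and the initial activation gates $\Sigma_0^l$. Gates are *admissible* if each $\Gamma^l-\Sigma_0^l$ has a sparse diagonal.

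For two parameters $W,W'$, the *secant gate* of a neuron with preactivations $z,z'$ is $(\sigma(z')-\sigma(z))/(z'-z)$, or $\sigma'(z)$ if $z=z'$. With these gates and the weights $W$,

$$z'^{\,b}-z^b=\sum_{l\le\min\{b,L-1\}}J^{b,l}(W'^{\,l}-W^l)h'^{\,l-1}.\tag{7}$$

This identity, used by Allen-Zhu et al. (2019), follows by iterating $z'^{\,l}-z^l=(M'^{\,l}-M^l)h'^{\,l-1}+\alpha M^l\Gamma^{l-1}(z'^{\,l-1}-z^{l-1})$.

Finally, write $\Delta=W^L-W^L(0)$, with rows $\Delta_r$. For a small absolute $c_1\le1$, let

$$\mathcal N_p=\Big\{W:\ \alpha\sum_{l<L}\|W^l-W^l(0)\|_F\le c_1p^{3/2},\quad\max_r\|\Delta_r\|_2\le p/32\Big\}.$$

### A.2 Deep Perturbation Estimates

**Lemma 1** (Initialization). *Under (6), there is an event $\mathcal E_p$ of probability at least $1-\delta$ on which the following hold at every training input.*

*(a) $|\|h_0^l\|_2^2-1|\le1/100$ for $l<L$. For $l\le L$, at most $pm/4$ entries of $z_0^l$ lie in $[-p/8,p/8]$.*

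*(b) For $a<b$ and sparse unit vectors $u,v$ of the appropriate dimensions,*

$$\|u^\top Q_0^{b,a}\|_2\le C,\qquad|u^\top Q_0^{b,a}v|\le C\varrho,\qquad|u^\top J_0^{b,a}(J_0^{b,a})^\top v-\langle u,v\rangle|\le CL\varrho.$$

*Proof.* Let $X=\frac2m\sum_{r=1}^m\pi_rg_r^2$, with independent fair Bernoulli variables $\pi_r$ and standard Gaussians $g_r$. Fix a large absolute $A$, and take $c_0\le1/(200A)$. Bernstein's inequality gives $|X-1|\le A\varrho$ except with probability $2e^{-cA^2\varrho^2m}$. A product of at most $L$ factors satisfying this bound is within $2AL\varrho\le1/100$ of one.

Given the preceding layers, $\|h_0^l\|_2^2/\|h_0^{l-1}\|_2^2$ has the law of $X$. This gives the norm bound in (a). The entries of $z_0^l$ are then conditionally independent, and each lies in $[-p/8,p/8]$ with probability at most $p/9$. Chernoff's bound and a union bound complete (a).

For (b), we use the sign conjugation of Hanin & Nica (2020). Fix an input and realize $M^l(0)=\Xi^lZ^l\Xi^{l-1}$. Here the $Z^l$ are independent Gaussian matrices, $\Xi^0=I$, and the other $\Xi^l$ are independent uniform diagonal sign matrices. Let the diagonal matrix $\Pi^l$ indicate where $\Xi^l$ agrees with the sign of $Z^l\Xi^{l-1}h_0^{l-1}$, counting zero as positive.

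Given all the $Z$'s and $\Xi^1,\dots,\Xi^{l-1}$, the entries of $\Pi^l$ are independent fair bits. Hence the $\Pi^l$ are independent of each other and of the $Z$'s. On the event in (a), almost surely $\Pi^l=\Sigma_0^l$ for $l<L$. Up to outer sign matrices, which do not affect (b), we may therefore replace $Q_0,J_0$ by the products $\bar Q,\bar J$ formed from $Z^l,\Pi^l$.

For a fixed unit vector $u$, the quantity $\|u^\top\bar J^{b,a}\|_2^2$ is a product of $b-a$ copies of $X$. Applying this to the directions $u\pm v$ and polarizing gives the third inequality for a fixed pair. Given $\bar J^{b,a+1}$, the vector $u^\top\bar Q^{b,a}$ has independent Gaussian entries of variance $\alpha^2\|u^\top\bar J^{b,a+1}\|_2^2$, which is at most $4/m$ on the product event. This gives the first two inequalities. Each fixed pair fails with probability at most $CLe^{-cA^2\varrho^2m}$.

Take a $1/4$-net of the unit sphere on each support of size $\lfloor pm\rfloor$. In each dimension, these nets contain at most $(9e/p)^{pm}\le e^{4\varrho^2m}$ points altogether. For large $A$, condition (6) permits a union bound over pairs of net points, layers and inputs. Passing from the nets to the spheres costs a factor of two. □

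The remaining lemmas of this appendix are deterministic statements on $\mathcal E_p$, valid at every training input.

**Lemma 2** (Perturbed Jacobians). *For $W\in\mathcal N_p$, admissible gates, $a\le b$ and sparse unit $u$,*

$$\|u^\top(J^{b,a}-J_0^{b,a})\|_2\le CL\varrho,\qquad\|u^\top J^{b,a}\|_2\le C,\qquad\|J^{b,a}\|_2\le Cp^{-1/2}.$$

*The constant does not depend on $c_1$.*

*Proof.* Every vector splits into at most $3/p$ sparse vectors with disjoint supports. By Cauchy–Schwarz, a bound $C$ on sparse unit vectors thus gives an operator norm bound $C\sqrt{3/p}$. In particular, $\|Q_0^{b,a}\|_2\lesssim p^{-1/2}$, and the third claim follows from the second.

Let $a<b$. Replacing one factor at a time gives

$$Q^{b,a}-Q_0^{b,a}=\sum_{a<l<b}Q^{b,l}(\Gamma^l-\Sigma_0^l)Q_0^{l,a}+\sum_{a<l\le b}J^{b,l}\,\alpha(M^l-M^l(0))\,R^l,$$

where $R^{a+1}=I$ and otherwise $R^l=\Sigma_0^{l-1}Q_0^{l-1,a}$. Fix $b,u$, and let $X=\max_{a<b}\|u^\top Q^{b,a}\|_2$ and $Y=\max_{a<b}\|u^\top Q^{b,a}\|_{(p)}$. Each vector $u^\top Q^{b,l}(\Gamma^l-\Sigma_0^l)$ is sparse and has norm at most $Y$. Lemma 1 and the definition of $\mathcal N_p$ therefore give

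$$\begin{aligned}\|u^\top(Q^{b,a}-Q_0^{b,a})\|_2&\lesssim LY+p(1+X),\\ \|u^\top(Q^{b,a}-Q_0^{b,a})\|_{(p)}&\lesssim L\varrho Y+p(1+X).\end{aligned}$$

The second line gives $Y\lesssim\varrho+L\varrho Y+p(1+X)$, so $Y\lesssim\varrho(1+X)$ for small $c_0$. The first then gives $X\lesssim1+L\varrho(1+X)$. Hence $X\lesssim1$, $Y\lesssim\varrho$, and the first line is $\mathcal O(L\varrho)$. To finish, use $J^{b,a}-J_0^{b,a}=(Q^{b,a}-Q_0^{b,a})\Gamma^a+Q_0^{b,a}(\Gamma^a-\Sigma_0^a)$ and Lemma 1. □

**Lemma 3** (Gate stability). *For $W\in\mathcal N_p$ and $l<L$, we have $\|h^l-h_0^l\|_2\le p$ and $\|h^l\|_2\le1.05$. At most $pm/2$ neurons in each such layer fail to keep their initial strict sign. In layer $L$, all such neurons belong to at most $pm/2$ pairs.*

*Proof.* We induct on the layer $b$. Apply (7) to $(W(0),W)$. The secant gates below $b$ are admissible by induction, so Lemma 2 gives

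$$\alpha\|z^b-z_0^b\|_2\le Cc_1p,\qquad\|z^b-z_0^b\|_{(p)}\le Cc_1p^{3/2}\sqrt m.$$

For small $c_1$, the first inequality proves the claims on $h^b$ when $b<L$. If $pm/4$ or more coordinates moved by more than $p/16$, the second norm would be at least $p^{3/2}\sqrt m/32$, which is impossible for small $c_1$. Together with Lemma 1(a), all but $pm/2$ coordinates keep their sign and satisfy $|z_r^b|>p/16$. In layer $L$, the two actual preactivations of pair $r$ differ from $z_r^L$ by at most $1.05p/32<p/16$. □

Consequently, the secant gates between any two points of $\mathcal N_p$ are admissible in layers $1,\dots,L-1$.

**Lemma 4** (Linearization). *Let $E=C_1\sqrt p$ with a sufficiently large absolute $C_1$. We have $f_{W(0)}=0$ and $\nabla_lf_{W(0)}=0$ for $l<L$. For $W,W'\in\mathcal N_p$, we have $\|\nabla_Lf_W\|_F\le3/2$ and*

$$\|\nabla_lf_W-\nabla_lf_{W(0)}\|_F\le E\qquad(l\in[L]),\tag{8}$$
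$$|f_{W'}-f_W-\langle\nabla f_{W(0)},W'-W\rangle|\le E\sqrt L\,\|W'-W\|_F,\tag{9}$$
$$|f_W-\langle\nabla_Lf_W,\Delta\rangle|\le E\|\Delta\|_F.\tag{10}$$

*Proof.* Use secant gates, including the gate $\Gamma^L$ of the actual last-layer preactivations. Put $\mathbf g_r=\Gamma^L_{r,r}-\Gamma^L_{r+m/2,r+m/2}$. By Lemma 3, $\mathbf g$ is sparse and $\|\mathbf g\|_2\le\sqrt{pm}$. Since $\mathbf a^\top\Gamma^LW^L=\mathbf g^\top U+\mathbf a^\top\Gamma^L\Delta$, identity (7) yields $f_{W'}-f_W=\sum_l\langle G^l,W'^{\,l}-W^l\rangle$, where

$$G^L=\alpha\Gamma^L\mathbf a\,(h'^{\,L-1})^\top,\qquad G^l=\alpha\big((J^{L,l})^\top\mathbf g+\mathbf e^l\big)(h'^{\,l-1})^\top\quad(l<L).\tag{11}$$

Here

$$\mathbf e^l=\alpha(J^{L-1,l})^\top\Gamma^{L-1}\Delta^\top\Gamma^L\mathbf a,\qquad\|\mathbf e^l\|_2\le p\sqrt m\,\|J^{L-1,l}\|_2,\tag{12}$$

because $\|\Delta^\top\Gamma^L\mathbf a\|_2\le pm/32$. When $W'=W$, we have $G^l=\nabla_lf_W$, and $\|G^L\|_F\le1.05\sqrt2\le3/2$. At initialization the pairs cancel in the output, and $\mathbf g$ and $\mathbf e^l$ vanish.

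Lemma 2 gives $\|G^l\|_F\lesssim\sqrt p$ for $l<L$. Lemma 3 gives $\|G^L-\nabla_Lf_{W(0)}\|_F\lesssim\sqrt p$. This proves (8), and Cauchy–Schwarz over the layers proves (9).

For (10), take $W'=W$. Homogeneity gives $f_W=\langle\nabla_Lf_W,W^L\rangle$, so the difference in (10) equals $\alpha\langle\mathbf g,z^L\rangle$. If $\mathbf g_r\ne0$, the two preactivations of pair $r$ lie on different sides of zero. Hence $|z_r^L|$ is at most the larger of $|(\Delta h^{L-1})_r|$ and $|(\Delta h^{L-1})_{r+m/2}|$. The difference is therefore at most $\alpha\sqrt{pm}\,\|\Delta h^{L-1}\|_2\le E\|\Delta\|_F$ in absolute value. □

**Lemma 5** (Control by the gradient potential). *There is an absolute $c_2\in(0,1]$ such that, if $\alpha L\kappa_t\le c_2p$, then $W(k)\in\mathcal N_p$ and $\|W^l(k)-W^l(0)\|_F\le E\kappa_k$ for all $k\le t$ and $l<L$.*

*Proof.* Suppose all iterates before $k$ lie in $\mathcal N_p$. Summing the updates and using (8) gives the displacement bound. Thus $\alpha\sum_{l<L}\|W^l(k)-W^l(0)\|_F\le C_1c_2p^{3/2}$. By (11), each last-layer row has moved by at most $1.05\alpha\kappa_k\le c_2p$. For small $c_2$, it follows that $W(k)\in\mathcal N_p$. □

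## B MAIN LEMMAS

### B.1 Optimization Analysis

**Lemma 6** (Last-layer comparator). *Suppose $\mathcal E_p$ and Assumption 3 hold, $\eta T\ge1$, $E\le\gamma/32$ and $4\alpha L\Lambda/\gamma^2\le c_2p$. Then (4) holds, and for every $t\le T$,*

$$W(t)\in\mathcal N_p,\qquad\|\Delta(t)\|_F\le\frac{7\Lambda}{2\gamma},\qquad\kappa_t\le\frac{4\Lambda}{\gamma^2}.$$

*Proof.* Put $\mu=\log(1+2\eta T)\ge1$ and $V=\frac{3\Lambda}{2\gamma}W_*^L$. The displayed claims hold at time zero. Assume them at all times $k<t$, and fix such a $k$. Write $\phi_i=\nabla_Lf_{W(k)}(\mathbf x_i)$, $o_i=y_if_{W(k)}(\mathbf x_i)$ and $q_i=|\ell'(o_i)|$.

Only the last block of $\nabla f_{W(0)}$ is nonzero. Thus Assumption 3, (8) and (10) give

$$y_i\langle\phi_i,W_*^L\rangle\ge\tfrac78\gamma,\qquad y_i\langle\phi_i,\Delta(k)\rangle\le o_i+\tfrac3{16}\Lambda.\tag{13}$$

The increment of $\Delta$ is $\frac\eta n\sum_iq_iy_i\phi_i$. Its squared norm is at most $\frac94\eta^2P_k^2\le\frac94\eta^2P_k$. Therefore

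$$\begin{aligned}\|\Delta(k+1)-V\|_F^2-\|\Delta(k)-V\|_F^2&\le\frac{2\eta}n\sum_iq_i\Big(o_i+\tfrac3{16}\Lambda-\tfrac{21}{16}\Lambda+\tfrac98\eta\Big)\\&\le\frac{2\eta}n\sum_iq_i(o_i-\mu)\le2\eta\big(\ell(\mu)-\mathcal L_S(W(k))\big),\end{aligned}$$

where the last step is convexity of $\ell$. Since $\ell(\mu)\le1/(2\eta T)$, summation gives

$$\|\Delta(t)-V\|_F^2+2\eta\sum_{k<t}\mathcal L_S(W(k))\le\frac{9\Lambda^2}{4\gamma^2}+1\le\frac{13\Lambda^2}{4\gamma^2}.$$

This proves (4) and $\|\Delta(t)\|_F\le7\Lambda/(2\gamma)$. By (13), $\frac78\gamma\kappa_t\le\langle\Delta(t),W_*^L\rangle\le7\Lambda/(2\gamma)$, so $\kappa_t\le4\Lambda/\gamma^2$. Lemma 5 now gives $W(t)\in\mathcal N_p$. □

The next lemma follows the stable-phase calculation of Wu et al. (2024) and Anonymous (2026).

**Lemma 7** (Descent). *In Lemma 6, suppose also that $E\sqrt L\le\gamma/32$. If $t<T$ and $\mathcal L_S(W(t))\le1/(8\eta)$, then*

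$$\mathcal L_S(W(t+1))\le\mathcal L_S(W(t))-\tfrac{49}{128}\eta\gamma^2P_t^2.$$

*Proof.* Let $G=\nabla\mathcal L_S(W(t))$. By (13) and Lemma 4, $\frac78\gamma P_t\le\|G\|_F\le\frac85P_t$. Let $d_i$ be the change in $y_if_W(\mathbf x_i)$ during this step. From (8), (9) and $\eta P_t\le1/8$,

$$|d_i|\le\tfrac85\eta\|G\|_F\le\tfrac8{25},\qquad|d_i+\eta y_i\langle\nabla f_{W(t)}(\mathbf x_i),G\rangle|\le\tfrac\gamma{16}\eta\|G\|_F.$$

For $|v|\le8/25$, we have $\ell''(z+v)\le|\ell'(z+v)|\le2|\ell'(z)|$. Taylor's theorem thus bounds the change in loss by $\frac1n\sum_iq_i(d_i^2-d_i)$, which is at most

$$-\eta\|G\|_F^2+\tfrac\gamma{16}\eta P_t\|G\|_F+\tfrac{64}{25}\eta^2P_t\|G\|_F^2\le-\big(1-\tfrac1{14}-\tfrac8{25}\big)\eta\|G\|_F^2\le-\tfrac\eta2\|G\|_F^2.$$

The lower bound on $\|G\|_F$ completes the proof. □

### B.2 Saturation on Two Nearby Inputs

We now take $S=S_\gamma$, and let $i,j\in\{+,-\}$ index the inputs. Put $z=z_0^L(\mathbf x_+)$ and $\xi=z_0^L(\mathbf x_-)-z$.

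**Lemma 8** (Initial geometry). *Let $\theta=9\gamma^2\le c/L$ and $m\ge CL^2\theta^{-4}\log(L/\delta)$, and fix $\nu\ge\theta$. With probability at least $1-\delta/2$:*

*(a) For $l<L$, we have $|\langle h_0^l(\mathbf x_i),h_0^l(\mathbf x_j)\rangle-1|\le\theta^2$, and the initial gates of the two inputs differ in at most $\theta m$ places. For $l\ge2$, we have $\alpha\|M^l(0)\|_2\le5$.*

*(b) Assumption 3 holds with margin $\gamma$.*

*(c) For an absolute constant $C_2$,*

$$\Big|\frac4m\#\{r:z_r>0\}-1\Big|\le\frac1{2000},\qquad\frac1m\sum_r(|\xi_r|+\nu)\,\mathbb I\{|z_r|\le4(|\xi_r|+\nu)\}\le C_2\nu^2.$$

*Proof.* For vectors $h,h'$ at angle $\vartheta$ and standard Gaussian $w$, the arc-cosine formula (Cho & Saul, 2009) states

$$2\,\mathbb E[\sigma(w^\top h)\sigma(w^\top h')]=\langle h,h'\rangle+\|h\|_2\|h'\|_2\frac{\sin\vartheta-\vartheta\cos\vartheta}\pi.$$

Also $0\le\sin\vartheta-\vartheta\cos\vartheta\le\vartheta^3/3$. Suppose the Gram matrix of the two hidden states is entrywise within $\theta^2/100$ of the input Gram matrix. Their angle then lies in $[0.9\theta,1.1\theta]$. By Bernstein's inequality, the next layer changes each entry by at most $C(\theta^3+\sqrt{\log(L/\delta)/m})\le\theta^2/(100L)$, except with probability $\delta/(20L)$. By induction, the supposition holds in every layer $l<L$.

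Each row of the next layer distinguishes the inputs with conditional probability $\vartheta/\pi$. Chernoff's bound gives the gate count, and the Gaussian spectral norm bound completes (a).

For (b), let $I_i\subseteq[m/2]$ contain the pairs active on $\mathbf x_i$ only. Each pair belongs to $I_i$ with conditional probability at least $0.9\theta/(2\pi)$. Chernoff's bound gives $|I_\pm|\ge\theta m/16$. Write $h_i=h_0^{L-1}(\mathbf x_i)$. For $r\in I_i$, set row $r$ of $W_*^L$ to $y_ih_i/(2\sqrt{|I_i|}\,\|h_i\|_2)$, and set row $r+m/2$ to its negative. Set all remaining entries of $W_*$ to zero. Then $\|W_*\|_F=1$, and the margin at $\mathbf x_i$ is $\alpha\sqrt{|I_i|}\,\|h_i\|_2\ge\sqrt{\theta/9}=\gamma$.

For (c), condition on the lower layers. The pairs $(z_r,\xi_r)$ are independent centered Gaussian vectors, and the first bound is a binomial estimate. Write $\xi_r=\chi z_r+\xi_r'$, where $|\chi|\le2\theta\le1/8$ and $\xi_r'$ is independent of $z_r$ with standard deviation at most $2\theta$. On the event in the indicator,

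$$|z_r|\le8(|\xi_r'|+\nu),\qquad|\xi_r|+\nu\le2(|\xi_r'|+\nu).$$

The density of $z_r$ is bounded, so each summand has mean $\mathcal O(\nu^2)$. Each also has sub-Gaussian norm $\mathcal O(\nu)$. The deviation of the average is thus at most $C\nu\sqrt{\log(2/\delta)/m}\lesssim\nu^2$. Each of the six estimates after the Gram induction can be assigned failure probability $\delta/20$. □

The following deterministic lemma describes one pair. The quantity $u_k+v_k$ is the gap between its two members.

**Lemma 9** (Saturation of a pair). *Let $\epsilon>0$, $\zeta\ge6L\epsilon$ and $z\in\mathbb R$. Let $(u_k),(v_k),(\varphi_k)$, for $0\le k\le t$, be real sequences starting at zero, with $|\varphi_k|\le\epsilon$. Define*

$$A_k=z+Lu_k-(L-1)v_k,\qquad B_k=z+(L-1)u_k-Lv_k.$$

*Suppose the increments of $u$ and $v$ have magnitude at most $\epsilon$, and that for $k<t$,*

$$\begin{aligned}|A_k|>\zeta&\ \Longrightarrow\ u_{k+1}-u_k=\mathbb I\{A_k>0\}(\varphi_{k+1}-\varphi_k),\\|B_k|>\zeta&\ \Longrightarrow\ v_{k+1}-v_k=\mathbb I\{B_k>0\}(\varphi_{k+1}-\varphi_k).\end{aligned}$$

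*Then $|u_t+v_t|\le5\zeta$. If $|z|>2\zeta$, then $u_t=v_t=\mathbb I\{z>0\}\varphi_t$, and $A_t,B_t$ have the sign of $z$ and magnitude greater than $\zeta$.*

*Proof.* The last assertion follows by induction, because $u_k=v_k=\mathbb I\{z>0\}\varphi_k$ implies $|A_k-z|,|B_k-z|\le\epsilon$.

Call $A$ *critical* at $k$ if $|A_k|\le\zeta$, and likewise for $B$. We first note that

$$A\text{ is not critical strictly between }k_1\text{ and }k_2\quad\Longrightarrow\quad|u_{k_2}-u_{k_1}|\le3\epsilon.\tag{14}$$

Indeed, increments of $A$ are smaller than $\zeta$, so its sign is constant strictly between these times. The first increment of $u$ is at most $\epsilon$, and the remaining ones telescope to at most $2\epsilon$. The same statement holds for $B$ and $v$.

Let $t_0\le t$ be the last time at which $|u_k+v_k|=|A_k-B_k|\le3\zeta$. Suppose that $A$ and $B$ are each critical at some time in $(t_0,t]$. Choose two such times $k_1\le k_2$, one for each sequence, as close together as possible. By (14), both $u$ and $v$ change by at most $3\epsilon$ between them. Hence $A$ and $B$ change by at most $3(2L-1)\epsilon\le\zeta$. This gives $|A_{k_2}-B_{k_2}|\le3\zeta$, a contradiction.

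We may therefore assume that $B$ is never critical in $(t_0,t]$, the other case being symmetric. Then $v$ varies by at most $3\epsilon$ on $[t_0,t]$. If $A$ is never critical in $(t_0,t]$ either, (14) finishes the proof. Otherwise, let $k_1,k_2$ be its first and last critical times there. The definition of $A$ gives

$$L|u_{k_2}-u_{k_1}|\le2\zeta+3(L-1)\epsilon,$$

so $|u_{k_2}-u_{k_1}|\le\zeta+3\epsilon$. Applying (14) before $k_1$ and after $k_2$ yields $|u_t+v_t|\le4\zeta+12\epsilon\le5\zeta$. □

Write $f_k=f_{W(k)}$. The update on $S_\gamma$ is $W(k+1)=W(k)+\sum_js_{j,k}\nabla f_k(\mathbf x_j)$, where

$$s_{+,k}=\tfrac{2\eta}3|\ell'(f_k(\mathbf x_+))|,\qquad s_{-,k}=-\tfrac\eta3|\ell'(-f_k(\mathbf x_-))|.$$

Thus $|s_{+,k}|+|s_{-,k}|=\eta P_k$. Define the signed sum $F_t=\sum_{k<t}(s_{+,k}+s_{-,k})$.

**Lemma 10** (Scalar description of the outputs). *The constants in Theorem 2 can be chosen so that the following holds with probability at least $1-\delta$. Assumption 3 is satisfied, and for every $t$,*

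$$\kappa_t\le NH\ \text{ and }\ \max_{k\le t}|F_k|\le H\quad\Longrightarrow\quad|f_t(\mathbf x_\pm)-F_t|\le H/400.$$

*Proof.* **Parameters.** Put

$$\epsilon=\alpha H,\qquad\nu=c_3\sqrt\epsilon,\qquad p=\beta\epsilon^{2/5}.$$

Choose the constants in this order.

- Take an absolute $c_3\le1$ with $36C_2c_3^2\le1/2000$, and set $c_*=(c_3/9)^4$. The upper bound in (5) then gives $\theta\le\nu$.
- Take $\beta=\beta(L)\le1$ small enough for (16) below. The constants hidden in $\lesssim_L$ up to that display do not depend on $\beta$.
- Take $c_L\le\min\{1/400,\ c_2\beta/(2L)\}$, so that $\alpha LNH\le c_2p$.
- Take $C_L$ large. Since $\epsilon^2\le2/C_L$, we may assume that $\epsilon$ is as small as needed in terms of $L$.

With these choices, $\theta\le p$, $\theta^2\le p^{3/2}$ and $6L\epsilon\le\nu$. Condition (5) also gives the hypotheses of Lemma 8, and (6) with $\delta/2$ in place of $\delta$. Work on the events of Lemmas 1 and 8, and fix $t$ as in the statement. Lemma 5 gives $W(k)\in\mathcal N_p$ for $k\le t$.

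**Step 1: the last layer.** By Lemma 8(a), all products $J^{b,a}$ with weights in $\mathcal N_p$ have norm at most $6^L$. Write $h_k^l$ for the hidden states at time $k$. Identity (7) gives $\|h_k^l-h_0^l\|_2\lesssim_Lp^{3/2}$ for $l<L$, and hence

$$|\langle h_k^l(\mathbf x_i),h_{k'}^l(\mathbf x_j)\rangle-1|\lesssim_Lp^{3/2}\qquad(k,k'\le t,\ 0\le l<L).\tag{15}$$

Let $\Sigma_r(j,k)\in\{0,1\}$ be the gate of last-layer neuron $r$ on $\mathbf x_j$ at time $k$. For $r\in[m/2]$, define

$$u_{r,k}=\alpha\sum_{k'<k}\sum_js_{j,k'}\Sigma_r(j,k'),\qquad v_{r,k}=\alpha\sum_{k'<k}\sum_js_{j,k'}\Sigma_{r+m/2}(j,k').$$

Sum the row updates and use (15) together with $\alpha\kappa_t\le p$. The resulting error is $\mathcal O_L(p^{5/2})=\mathcal O_L(\beta^{5/2}\epsilon)$. For small $\beta$ and all $k\le t$, we therefore have

$$\begin{aligned}|\langle\Delta_r(k),h_k^{L-1}(\mathbf x_i)\rangle-u_{r,k}|&\le\epsilon/4000,\\|\langle\Delta_{r+m/2}(k),h_k^{L-1}(\mathbf x_i)\rangle+v_{r,k}|&\le\epsilon/4000.\end{aligned}\tag{16}$$

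**Step 2: the lower layers.** For $k<t$, let $\mathbf g_{j,k}$ have entries $\Sigma_r(j,k)-\Sigma_{r+m/2}(j,k)$. It is sparse, with norm at most $\sqrt{pm}$. By (7) and (11), the increment of $z^L(\mathbf x_i)$ at step $k$ equals

$$\alpha\sum_js_{j,k}\sum_{l<L}\langle h_k^{l-1}(\mathbf x_j),h_{k+1}^{l-1}(\mathbf x_i)\rangle\,\widehat J^{L,l}\big((J_j^{L,l})^\top\mathbf g_{j,k}+\mathbf e_{j,k}^l\big).\tag{17}$$

Here $\widehat J$ uses the secant gates of this step at $\mathbf x_i$, and $J_j$ uses the gates at time $k$ and input $\mathbf x_j$.

Since $\theta\le p$, the initial gates of $\mathbf x_-$ are admissible for $\mathbf x_+$. For any sparse unit $\mathbf c$, Lemma 2 and the triangle inequality thus place both $\mathbf c^\top\widehat J^{L,l}$ and $\mathbf c^\top J_j^{L,l}$ within $CL\varrho$ of $\mathbf c^\top J_0^{L,l}(\mathbf x_+)$. The last inequality in Lemma 1(b) then gives

$$\|\widehat J^{L,l}(J_j^{L,l})^\top\mathbf g_{j,k}-\mathbf g_{j,k}\|_{(p)}\lesssim_L\varrho\sqrt{pm}.$$

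By (12), also $\|\widehat J^{L,l}\mathbf e_{j,k}^l\|_2\lesssim_Lp\sqrt m\le\varrho\sqrt{pm}$. Using (15), we can write (17) as

$$(L-1)\,\alpha\sum_js_{j,k}\mathbf g_{j,k}+\mathbf r_{i,k},\qquad\|\mathbf r_{i,k}\|_{(p)}\lesssim_L\alpha\eta P_k\,\varrho\sqrt{pm}.$$

Let $\omega=\sum_{k<t}\sum_i|\mathbf r_{i,k}|$, with absolute values taken entrywise. Summing over the steps gives, for every $k\le t$,

$$|z_r^L(\mathbf x_i;k)-z_r-(L-1)(u_{r,k}-v_{r,k})|\le|\xi_r|+\omega_r,\tag{18}$$

where $z^L(\mathbf x_i;k)$ is the value at time $k$. The triangle inequality gives

$$\|\omega\|_{(p)}^2\lesssim_Lp^3\varrho^2m\lesssim_L\epsilon^{8/5}\log(1/\epsilon)\,m.\tag{19}$$

**Step 3: saturation.** Fix a pair $r$ and put $\zeta_r=|\xi_r|+\omega_r+6L\epsilon$. Form $A_k,B_k$ as in Lemma 9 from $z_r,u_{r,k},v_{r,k}$. By (16) and (18), the two actual preactivations of this pair are within $\zeta_r$ of $A_k$ and $B_k$, respectively, on both inputs. So if $|A_k|>\zeta_r$, the first neuron has gate $\mathbb I\{A_k>0\}$ on both inputs, and similarly for the second. The increments of $u_{r,k}$ and $v_{r,k}$ are at most $\alpha\eta\le\epsilon$. Hence Lemma 9 applies with $\varphi_k=\alpha F_k$.

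Write $f_t(\mathbf x_i)=\alpha\sum_{r\le m/2}O_r$, where $O_r$ is the difference of the two ReLU values in pair $r$. Let $\mathcal I=\{r:|z_r|\le2\zeta_r\}$. Lemma 9 and (16) give

$$|O_r-2\alpha F_t\,\mathbb I\{z_r>0\}|\le\begin{cases}\epsilon/2000,&r\notin\mathcal I,\\5\zeta_r+\epsilon/2000+2\epsilon\le6\zeta_r,&r\in\mathcal I.\end{cases}\tag{20}$$

Here the common term $z_r^L(\mathbf x_i;t)$ cancels from the difference of the two preactivations, and the second case uses that $\sigma$ is $1$-Lipschitz.

**Step 4: summation over pairs.** If $\omega_r\le\max\{|\xi_r|,\nu\}$, then $\zeta_r\le2(|\xi_r|+\nu)$. Otherwise, $\omega_r>\nu$ and $\zeta_r\le3\omega_r$. Lemma 8(c) therefore gives

$$\sum_{r\in\mathcal I}\zeta_r\le2C_2\nu^2m+3\sum_{r:\,\omega_r>\nu}\omega_r.$$

Since $\nu^2\lfloor pm\rfloor\asymp_L\epsilon^{7/5}m$, estimate (19) shows that fewer than $\lfloor pm\rfloor$ entries of $\omega$ exceed $\nu$ when $\epsilon$ is small. The last sum is thus at most

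$$\|\omega\|_{(p)}^2/\nu\lesssim_L\epsilon^{11/10}\log(1/\epsilon)\,m.$$

For small $\epsilon$, we obtain $\sum_{r\in\mathcal I}\zeta_r\le3C_2c_3^2\epsilon m$. Now sum (20), using $\alpha\epsilon m=2H$ and the first bound in Lemma 8(c):

$$|f_t(\mathbf x_i)-F_t|\le\frac H{2000}+\frac H{2000}+36C_2c_3^2H\le\frac H{400}.\qquad\square$$

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Take $p=c/D$ with a small absolute $c$. Since $D\ge L^2\log L$ and $p\log(e/p)$ is increasing on $(0,1)$, we have $L^2\varrho^2\lesssim c\log(e/c)$. Thus (2) implies (6). It also implies $4\alpha L\Lambda/\gamma^2\le c_2p$. Moreover, $E\le\gamma/32$ for either value of $D$, and $E\sqrt L\le\gamma/32$ for $D=D_2$.

Work on $\mathcal E_p$ and suppose Assumption 3 holds. Lemma 6 gives (3), (4) and the last-layer radius $7\Lambda/(2\gamma)$. By Lemma 5, each lower layer moves by at most $E\kappa_T\le\Lambda/(8\gamma)$. When $D=D_2$, their joint displacement satisfies the same bound. This proves items 1 and 2 and the total radius bound.

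For item 3, inequality (3) supplies $s<\tau$ with $P_s\le\lambda/2$. Every $|\ell'(y_if_{W(s)}(\mathbf x_i))|$ is then below $1/2$, so all margins are positive. Since $\ell\le2|\ell'|$ on $[0,\infty)$, we get $\mathcal L_S(W(s))\le\lambda$.

For item 4, Lemma 7 gives monotonicity by induction. Write $r_t=\mathcal L_S(W(t))$. If $r_s\le(\log2)/n$, all margins remain nonnegative, so $P_t\ge r_t/2$ for $t\ge s$. Lemma 7 gives $r_{t+1}\le r_t-\eta\gamma^2r_t^2/11$. Hence $1/r_{t+1}\ge1/r_t+\eta\gamma^2/11$, and summation completes the proof. □

### C.2 Proof of Corollary 1

For large $C$, the budget condition gives $\eta\ge n$ and $\log(1+2\eta T)=\log(1+512\eta^2/\gamma^2)\le\eta$. Thus $\Lambda\le\gamma^2T/128$, and the stated width implies (2) with $D=D_2$. Apply item 3 with $\lambda=1/(8\eta)$. Then $\tau\le\lceil T/2\rceil$, so both conditions of item 4 hold at some $s\le T/2$. It follows that $\mathcal L_S(W(T))\le22/(\gamma^2\eta T)=5632/(\gamma^4T^2)$. □

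### C.3 Proof of Theorem 2

Work on the event in Lemma 10. Condition (5) and our choice of constants give $N\le\gamma^{-3}/400$. For large $C_L$, they also give $H\ge9$.

**Item 1.** Let $(\bar F_t)_{t\ge1}$ repeat the values $\eta/6,-\eta/6,\eta/2$. Its increment is $-\eta/3$ from a positive value and $2\eta/3$ from a negative one. We prove by induction that

$$|F_t-\bar F_t|\le(t-1)\eta\gamma^3\le\eta/400\qquad(1\le t\le N).$$

Since $f_0=0$, we have $F_1=\eta/6$. Suppose the claim holds through time $t\le N$. Then $\max_{k\le t}|F_k|\le H$ and $\kappa_t\le\eta t\le NH$, so Lemma 10 applies. Both outputs therefore have the sign of $\bar F_t$ and magnitude at least $\eta/6-\eta/200\ge\eta/7$.

One of the two inputs is consequently misclassified, and $\mathcal L_S(W(t))\ge\frac13\ell(-\eta/7)\ge\eta/21$. Each logistic weight is within $e^{-\eta/7}\le\gamma^3$ of the indicator that its point is misclassified. Hence $s_{+,t}+s_{-,t}$ differs from $\bar F_{t+1}-\bar F_t$ by at most $\eta\gamma^3$. This closes the induction.

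**Item 2.** We may assume $\kappa_T\le NH$. We show by induction that $|F_t|\le H$ for all $t\le T$. Each increment has magnitude at most $\eta\le H/2$, which settles the case $|F_t|\le H/2$. If $H/2<|F_t|\le H$, Lemma 10 shows that both outputs have the sign of $F_t$ and magnitude at least $H/3\ge3$. The misclassified input then contributes at least $\eta/6$ to the increment in the direction of $-F_t$. The other contributes at most $2\eta e^{-3}/3<\eta/6$ in the opposite direction. Thus $|F_{t+1}|\le H$.

Lemma 10 now gives $|f_t(\mathbf x_+)-f_t(\mathbf x_-)|\le H/200$ for all $t\le T$. One of the two margins is therefore at most $H/400$, and $P_t\ge\frac13|\ell'(H/400)|\ge e^{-H/400}/6$. Summing over $t<T$ proves the claim. □

### C.4 Proof of Corollary 2

Take $\delta=1/4$. For small $\gamma$ we have $D_1\le2\gamma^{-2}$ and $D_1\log(nL/\delta)\lesssim\gamma^{-3}$. Theorem 1 gives the upper bound under either definition of $m_*$.

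For the lower bound, let $\mu=\log(1+2\eta T)\ge3\log(1/\gamma)$. Take $H=\eta$ if $\eta\ge7\mu$, and $H=2\Lambda$ otherwise. In both cases $H\asymp\Lambda$. Let $m$ be the largest even integer not exceeding $c_*H^2\gamma^{-8}$. For small $\gamma$, condition (5) holds, $N\asymp_L\gamma^{-12/5}$ and $N\le T$. Work on the event of Theorem 2, which has probability at least $3/4$.

If $\eta\ge7\mu$, item 1 applies and gives $\kappa_T\ge\eta\lfloor N\rfloor/6$. This exceeds $K\Lambda/\gamma^2$ for small $\gamma$. At $t=\lfloor N\rfloor$, the average loss is at least $\eta/42$, whereas $K\Lambda^2/(\gamma^2\eta t)\lesssim_LK\gamma^{2/5}\eta$. So the relaxed form of (4) fails as well.

If $\eta<7\mu$, item 2 applies, and $H\le16\mu$. The first term in its minimum satisfies $NH>K\Lambda/\gamma^2$ for small $\gamma$. For the second term,

$$\eta Te^{-H/400}/6\gtrsim(\eta T)^{24/25},\qquad\text{whereas}\qquad K\Lambda/\gamma^2\le8K\mu\,(\eta T)^{2/3}.$$

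Since $\eta T\ge\gamma^{-3}$, this term also exceeds $K\Lambda/\gamma^2$ for small $\gamma$.

In both cases Assumption 3 holds and the guarantee fails with probability at least $3/4$. Hence $m_*>m\gtrsim\Lambda^2/\gamma^8$. □
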